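# Sample-Based Tree Search with Random State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search algorithms for Markov decision processes can limit their stochastic branching by merging the successors of each action into $B$ classes. The simplest way to choose the classes is at random. Random abstractions often perform well in experiments, but existing regret bounds depend on the worst class in the tree and do not say what such a search computes.

This paper characterizes the value of a random abstraction in every finite MDP. Planning with a random abstraction is equivalent to planning with a sensor that reports, at each step, either the exact state or nothing. The probability of a report is given by an explicit linear recursion in the transition probabilities. The equivalence holds up to a factor in $B$ that is polynomial in the horizon and the inverse accuracy, and independent of the number of states. For problems with many irrelevant variables we obtain the exact limiting value, and we show that a random abstraction can choose a worse action than both the coarsest and the finest abstraction. For long horizons we prove a sharp threshold. When classes are assigned to histories, the gain over open-loop planning is bounded if $\ln B$ is below the transition entropy, and linear in the horizon if $\ln B$ is above it. At the threshold, for non-uniform noise, it grows as the square root of the horizon, up to a logarithm.

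## 1. Introduction

Online planning algorithms choose an action in a Markov decision process (MDP) by building a lookahead tree from the current state. Sparse sampling (Kearns, Mansour, & Ng, 2002) and UCT (Kocsis & Szepesvári, 2006) build this tree from a simulator, so they can be applied when the state space is too large to enumerate. Their cost is governed by the branching of the tree, which comes partly from the actions and partly from their random outcomes.

State abstraction reduces the second kind of branching. Hostetler, Fern, and Dietterich (2017) study searches in which the successors of each action node are merged into at most $B$ classes. Their abstractions range from the *top* abstraction $\top$, which merges all successors and yields open-loop planning, to the *bottom* abstraction $\bot$, which merges none. As a baseline between these extremes they form the classes at random. This baseline often outperformed search in the ground state space, and its performance usually fell between that of $\top$ and $\bot$.

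The saving from a random abstraction is clear, since the tree is smaller. What the search gets in return for its $B$-fold branching is less clear. The regret bound of Hostetler et al. depends on the least consistent class in the tree, and one unlucky collision can make it as large for a random abstraction as for $\top$. We therefore ask: *which planning problem does search with a random abstraction solve?*

One might expect the answer to be a problem in which every state is seen through a little noise. We show that it is a problem in which some states are seen exactly and the others are not seen at all. Roughly, the search learns the state as soon as some $k$ of the states visited since it last did so have joint probability above $B^{-k}$. Theorem 1 makes this precise for every finite MDP and reward function, with no mixing or stationarity assumption. Theorem 2 uses it to compute the exact limiting value in problems with many irrelevant variables. Theorem 3 treats fixed $B$ and long horizons, with classes assigned to histories. A designed abstraction needs only one class per action to be lossless, whereas a random one gains only a constant over $\top$ until $B$ reaches the exponential of the transition entropy.

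We first introduce notation and define random abstractions (Section 2). Section 3 presents the main result. We then consider irrelevant variables (Section 4) and long horizons (Section 5). Section 6 reviews related work, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Background

We use the history aggregation framework of Hostetler et al. (2017), written in terms of class labels.

### 2.1 Markov Decision Processes

An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transition probabilities $P(s'|s,a)$, rewards $R(s,a)\in[0,1]$, and an initial state $s_0$. The return over horizon $d$ is $\sum_{t<d}R(s_t,a_t)$. A discount factor can be absorbed into $R$ by including time in the state. A *history* $h=s_0a_0\dots s_t$ has final state $s(h)=s_t$ and mass
$$P(h)=\prod_{i=1}^tP(s_i|s_{i-1},a_{i-1}).$$
We consider only histories of positive mass, and write $P(H)=\sum_{h\in H}P(h)$ for a set of histories.

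### 2.2 History Aggregation Abstractions

An *abstraction* $\chi$ with $B$ classes assigns a labeling $\lambda_y:\mathcal S\to\{1,\dots,B\}$ to each abstract action node $y$. Nodes are named by alternating words of actions and labels. Along a history, the state $s_t$ receives the label
$$c_t=\lambda_{y_t}(s_t),\qquad\text{where } y_t=a_0c_1a_1\dots c_{t-1}a_{t-1}.$$
An *abstract history*, or *class*, is the set $H$ of histories with given actions and labels. An *abstract policy* chooses $a_t$ from the earlier actions and the labels $c_1,\dots,c_t$.

Let $V_\chi$ be the largest expected return of an abstract policy, and let $Q_\chi(a)$ be the largest when the first action must be $a$. These are the optimal root values of the abstract MDP under the optimal weight function $\mu^*(H,h)=P(h)/P(H)$. Abstract trajectory sampling searches exactly this MDP (Hostetler et al., 2017, Proposition 4), and abstract sparse sampling approaches it as the sampling width grows.

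Taking $B=1$ gives the open-loop value $V_\top$, and injective labelings give the ground optimal value $V_\bot$. Every abstraction satisfies $V_\top\le V_\chi\le V_\bot$. Labeling each state with an optimal action attains $V_\bot$ with $B=|\mathcal A|$.

### 2.3 Random Abstractions

**Definition 1.** In the *random abstraction* with $B$ classes, the labels $\lambda_y(s)$ are independent and uniform on $\{1,\dots,B\}$.

From now on $\chi$ is this random abstraction. The policy is optimized *after* the labels are drawn. Thus $V_\chi$ is a random variable, and the search may favor branches in which the labels happen to be helpful.

Definition 1 idealizes the rand-FSSS baseline of Hostetler et al., which also balances the sizes of the classes. Our results concern the abstract problem itself, and do not include the error from solving it with finitely many samples.

## 3. The Value of a Random Abstraction

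An abstract MDP can be viewed as a partially observable MDP whose observations are the labels (Bai, Srivastava, & Russell, 2016). We compare it with a much simpler observation model.

### 3.1 An Intermittent Sensor

For $u<t$, let $P_{u,t}(s,s')$ be the probability of moving from $s$ to $s'$ under the executed actions $a_u,\dots,a_{t-1}$, regarded as a fixed sequence.

**Definition 2.** At each time, the *sensor with gain* $b>0$ either *fires* and reports the current state, or is *silent*. It fires at time $0$. If its last firing before $t$ was at time $r$, it fires at $t$ with probability $1-e^{-z_t}$, where
$$z_t=b\sum_{u=r}^{t-1}z_u\,P_{u,t}(s_u,s_t),\qquad\text{with } z_r\text{ reset to }1.\tag{1}$$
Let $U_b$ be the optimal expected return of an agent that observes only the sensor, and let $U_b(a)$ be the optimum with first action $a$.

To interpret (1), define a *pattern* to be a set of times $K=\{k_1<\dots<k_m\}$ after $r$, together with states $x=(x_k)_{k\in K}$. Its weight is
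$$\varphi(K,x)=b^{m}\prod_{j=1}^mP_{k_{j-1},k_j}(x_{k_{j-1}},x_{k_j}),\qquad k_0=r,\quad x_r=s_r.$$
This is $b^{|K|}$ times the probability of the pattern given $s_r$. The empty pattern has weight $1$. Writing $s_K=(s_k)_{k\in K}$ and unrolling (1) gives
$$z_t=\sum_{K\subseteq(r,t]\,:\ t\in K}\varphi(K,s_K).\tag{2}$$
A collection of $m$ labels can distinguish about $B^m$ alternatives. Accordingly, the sensor tends to fire once some $m$ of the visited states form a pattern of probability at least $b^{-m}$.

### 3.2 A Two-Sided Value Bound

Our main result shows that the random abstraction and the sensor can each substitute for the other. We write $x^+=\max\{x,0\}$.

**Theorem 1.** *For every MDP, horizon $d$, number of classes $B$, and gain $b>0$,*
$$\mathbb E\,(U_b-V_\chi)^+\le 4d^3\,\frac bB,\qquad \mathbb E\,(V_\chi-U_b)^+\le 2d^4\sqrt{\frac{B\ln(2|\mathcal A|)}{b}}.$$
*The same bounds hold for $Q_\chi(a)$ and $U_b(a)$, for every action $a$.*

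*Proof.* Appendix A.1. □

The first bound is proved by decoding the sensor's reports from the labels. The second says that the labels are nearly worthless while the sensor is silent, even though the search can look for lucky labels among $|\mathcal A|^d$ action sequences. Setting each bound equal to $\varepsilon$ gives the following.

**Corollary 1.** *Let $b_-=\varepsilon B/(4d^3)$ and $b_+=4d^8B\ln(2|\mathcal A|)/\varepsilon^2$. Then*
$$U_{b_-}-\varepsilon\ \le\ \mathbb E V_\chi\ \le\ U_{b_+}+\varepsilon.$$

Thus the value as a function of $\ln B$ follows the sensor's value as a function of $\ln b$, up to a horizontal shift of $O(\ln(d/\varepsilon)+\ln\ln(2|\mathcal A|))$. The shift does not depend on $|\mathcal S|$, and the same sensor serves for all reward functions.

## 4. Problems with Irrelevant State Variables

Variables that affect neither the rewards nor the other variables leave $V_\top$ and $V_\bot$ unchanged. They do affect a random abstraction, and Theorem 1 determines their effect exactly when there are many of them.

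Fix an MDP $M$, a horizon $d$, and a finite Markov chain $\zeta_0,\zeta_1,\dots$ with a fixed initial state. The chain may be time-inhomogeneous. Let $M_n$ be obtained by appending $n$ independent copies of this chain to the state of $M$. We give the abstraction $B_n=\lceil e^{\beta n}\rceil$ classes, where $\beta>0$. Write $\operatorname{Ent}$ for Shannon entropy in nats. We exclude the finitely many $\beta$ for which $\operatorname{Ent}(\zeta_K|\zeta_r)=\beta|K|$ for some $r$ and some nonempty $K\subseteq(r,d)$.

**Definition 3.** The *observation schedule* $0=r_0<r_1<\cdots$ is defined by letting $r_{j+1}$ be the least $t\in(r_j,d)$, if there is one, such that
$$\operatorname{Ent}(\zeta_K\,|\,\zeta_{r_j})<\beta|K|\quad\text{for some }K\subseteq(r_j,t]\text{ containing }t.$$

**Theorem 2.** *As $n\to\infty$, the value $V_\chi$ in $M_n$ converges in $L^1$ to the optimal value in $M$ of an agent that observes the state at the scheduled times and observes nothing else. The same holds for each $Q_\chi(a)$.*

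*Proof.* Take $b=B_n/n$ in the first bound of Theorem 1 and $b=nB_n$ in the second. Both errors tend to zero, so it suffices to find the limit of $U_b$ for these two choices.

The weight of a realized pattern is the product of $b^{|K|}$, a factor from $M$, and one factor from each copy of the chain. The factor from $M$ lies in $[p_0^d,1]$, where $p_0$ is the least positive transition probability of $M$. By the law of large numbers,
$$\tfrac1n\ln\varphi(K,s_K)\ \longrightarrow\ \beta|K|-\operatorname{Ent}(\zeta_K|\zeta_r)\ne0$$
in probability. This holds uniformly over policies and over the finitely many pairs $(r,K)$. By (2) and induction on time, the sensor fires exactly on the schedule with probability $1-o(1)$ under every policy.

Replacing the sensor by the schedule therefore changes optimal values by $o(1)$. Under a fixed schedule the appended variables supply only independent randomness, which cannot increase the optimal value. The argument is unchanged if the first action is fixed. □

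For example, suppose that each appended variable has entropy $\eta$ and is redrawn at times $1,L+1,2L+1,\dots$, staying constant in between. If $\eta<\beta L$, the search is blind for the first $\lfloor\eta/\beta\rfloor$ steps of each period and has full feedback for the rest. If $\eta>\beta L$, its value is asymptotically that of $\top$, despite exponentially many classes.

Because feedback is available at some times and not at others, the decisions of a random abstraction need not be intermediate in quality.

**Corollary 2.** *There is a sequence of MDPs with $d=3$, and of class counts, for which $\top$ and $\bot$ both choose the optimal root action, while the random abstraction incurs simple regret $1/4$ with probability tending to one.*

*Proof.* There are two actions, and the first decision selects a branch. In the left branch $s_1$ contains a fair coin, and $a_1$ earns $3/4$ if it names the coin. In the right branch $s_2$ contains a fair coin, and $a_2$ earns $1$ if it names the coin. There are no other rewards. The root action values are $(3/8,1/2)$ under $\top$ and $(3/4,1)$ under $\bot$.

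Let $\zeta_0$ and $\zeta_1$ be constant, let $\zeta_2$ be a fair bit, and take $\beta=(\ln2)/3$. The schedule is $\{0,1\}$, so by Theorem 2 the root action values under $\chi$ converge to $(3/4,1/2)$. □

## 5. Problems with Long Horizons

We now fix $B$ and let the horizon grow. In this section we use *history labels*, meaning that every ground history receives its own independent uniform label. This is Definition 1 applied to the MDP whose states are histories. The pseudocode of rand-FSSS likewise assigns classes to histories.

With history labels, (2) becomes
$$z_t=b(1+b)^{t-r-1}\,P(h_t)/P(h_r).$$
So $\ln z_t$ gains a fixed amount at each step and loses the surprisal of the transition. This suggests a threshold at the transition entropy. Theorem 1 cannot locate it exactly, because of the polynomial factor in $d$, and we give a separate argument for the following class of problems.

**Definition 4.** An MDP is *regular with noise $\psi$* if $\psi$ is a positive probability distribution on a finite set $\Omega$ and the following conditions hold.

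1. Transitions have the form $s_t=f(s_{t-1},a_{t-1},\omega_t)$, where the $\omega_t$ are independent with law $\psi$ and each $f(s,a,\cdot)$ is injective.
2. There is a constant $D$ such that the expected return of any finite action sequence varies by at most $D$ over starting states.
3. For some $k$, from every state, the optimal $k$-step return exceeds the optimal open-loop $k$-step return by at least $D+2$.

Condition 2 limits the lasting effect of any one state. Condition 3 says that feedback is useful, and it implies $V_\bot-V_\top=\Theta(d)$. For a simple example, let $s_t=\omega_t$ and reward the agent for naming a fixed non-constant function of the current state.

**Theorem 3.** *Consider a regular MDP whose noise $\psi$ has entropy $\eta$. Use history labels with $B\ge|\mathcal A|$, and let $\Delta_d=\mathbb EV_\chi-V_\top$. As $d\to\infty$, with constants depending on the MDP and $B$:*

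*(a) If $\ln B<\eta$, then $\Delta_d=O(1)$.*

*(b) If $\ln B=\eta$ and $\psi$ is not uniform, then $\Delta_d=\Omega(\sqrt d)$ and $\Delta_d=O(\sqrt d\,\ln d)$.*

*(c) If $\ln B>\eta$, then $\Delta_d=\Theta(d)$.*

*Proof.* Appendix A.2. □

In case (a), the abstract tree can be exponentially larger than the open-loop tree, yet it gains only a constant. A designed abstraction with the same $B$ is lossless. Case (b) occurs, for example, when $B=4$ and $\psi=(\frac12,\frac18,\frac18,\frac18,\frac18)$.

The sharp threshold is specific to history labels. With state labels in the naming example, each node's labeling reveals the correct answer with constant probability, so the gain is linear for every $B\ge|\mathcal A|$.

## 6. Related Work

The closest work is that of Hostetler et al. (2017), which supplies our framework and the experiments that prompted the question. Random abstractions also appear in the UCT experiments of Schmöcker, Dockhorn, and Rosenhahn (2025). Theoretical guarantees for aggregation assume that merged states have similar values, optimal actions, or dynamics (Li, Walsh, & Littman, 2006; Van Roy, 2006; Jiang, Singh, & Lewis, 2014; Abel, Hershkowitz, & Littman, 2016). Random classes have no such similarity, and we know of no earlier characterization of their value.

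The two basic effects of random labels are classical. Labels at a rate above the entropy allow a source to be decoded (Slepian & Wolf, 1973; Cover, 1975). Labels at a lower rate are nearly uniform and independent of side information (Impagliazzo, Levin, & Luby, 1989; Yassaee, Aref, & Gohari, 2014). The inequalities in Definition 3 are of this type. Draper, Chang, and Sahai (2014) analyze sequential random binning, and Sahai and Mitter (2006) use random labels to stabilize linear systems. Those results give conditions for decoding, independence, or stability. Theorem 1 bounds the optimal return from both sides for arbitrary controlled dynamics and rewards. It covers the case in which decoding succeeds only intermittently, at times that depend on the policy.

The posterior over histories within a class is a form of planted directed polymer. Kim and Lamacraft (2024) study such a model with Gaussian observations and find an inference transition on trees. The location of our threshold corresponds to the entropy criterion for multiplicative cascades (Kahane & Peyrière, 1976), and the square root corresponds to critical branching in a random environment (Kozlov, 1976). Overlap sums like (2) arise in Birkner's (2004) condition for weak disorder. Mossel, Niles-Weed, Sohn, Sun, and Zadik (2023) relate all-or-nothing inference of planted subgraphs to counts of substructures. None of these models has a controller that chooses among environments after seeing them.

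Our proofs also borrow the performance difference identity (Kakade & Langford, 2002) and the notion of a spread measure (Alweiss, Lovett, Wu, & Zhang, 2021). The random table in Appendix A.1 resembles the Poisson codebooks of Li and Anantharam (2021).

## 7. Summary and Future Work

We have shown that search with a random abstraction solves, approximately, a problem with exact but intermittent observations. The observation times are governed by the probabilities of the visited states and not by their relevance to the rewards. This gives an exact limit in problems with many irrelevant variables, and it accounts for a sharp entropy threshold at long horizons.

Several questions remain. We have not optimized the powers of $d$ in Theorem 1, and Theorem 3(b) leaves a logarithmic gap. We have not analyzed the balanced class assignment of rand-FSSS. Finally, a finite sampling width $C$ limits the number of candidates in a class, which should shorten the silent periods. We conjecture that this corresponds to adding $1/C$ to $P_{u,t}$ in (1).

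## Appendix A. Proofs

### A.1 Proof of Theorem 1

We begin with a moment bound for the effect of random labels on a measure that has no likely patterns.

**Lemma 4.** *Let $\nu$ be a nonnegative measure on $\mathcal S^k$ of total mass at most $1$, with $\nu\{x:x_J=\xi\}\le b^{-|J|}$ for all $J\subseteq\{1,\dots,k\}$ and $\xi\in\mathcal S^J$. Let the variables $Z_{i,s}$ be independent, equal to $B$ with probability $1/B$ and to $0$ otherwise. For $|f|\le1$, put*
$$X=\sum_x\nu(x)f(x)\prod_{i=1}^kZ_{i,x_i},\qquad Y=X-\mathbb EX.$$
*Then $\mathbb E(1+Y)^n\le\exp\big(kBn^2/(2b)\big)$ for every positive integer $n$.*

*Proof.* We have
$$1+Y=1+\sum_x\nu(x)f(x)\sum_{J\ne\emptyset}\ \prod_{i\in J}(Z_{i,x_i}-1).$$
For $j\ge1$,
$$\mathbb E(Z_{i,s}-1)^j=\frac{(B-1)^j+(-1)^j(B-1)}B\ge0.$$
Every monomial in the centered variables therefore has nonnegative expectation. Expanding the $n$th power shows that replacing $f$ by $1$ can only increase $\mathbb E(1+Y)^n$.

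Take $f=1$. Complete $\nu$ to a probability distribution by placing its missing mass on an empty path, whose product of $Z$'s is $1$. Draw $x^1,\dots,x^n$ independently from it, and let $O_j$ count the coordinates at which $x^j$ agrees with at least one earlier draw. Since $\mathbb EZ_{i,s}^m=B^{m-1}$ for $m\ge1$,
$$\mathbb E(1+Y)^n=\mathbb E\prod_{j=1}^nB^{O_j}.$$
Expand $B^{O_j}=(1+(B-1))^{O_j}$ over sets $J$ of agreeing coordinates. Agreement on $J$ allows at most $(j-1)^{|J|}$ values of $x^j_J$, so
$$\mathbb E\big[B^{O_j}\mid x^1,\dots,x^{j-1}\big]\le\sum_J\Big(\frac{(B-1)(j-1)}b\Big)^{|J|}\le e^{kB(j-1)/b}.$$
Multiplying over $j$ proves the lemma. □

We now prove the two inequalities of the theorem.

#### A.1.1 The First Inequality

We may assume $db\le B$, since otherwise the bound exceeds $d$.

**Realizing the sensor.** We draw a random table. It has an entry for every $r<t$, starting state $s_r$, action sequence $a_r\dots a_{t-1}$, and pattern $(K,x)$ with $K\subseteq(r,t]$ and $\max K=t$. The entry is *listed* with probability $1-e^{-\varphi(K,x)}$, independently of everything else.

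Let the sensor fire at $t$ if some true pattern $(K,s_K)$ ending at $t$ is listed, for the current $r$, $s_r$, and actions. Entries ending at $t$ have not been consulted earlier, so by (2) this happens with conditional probability $1-e^{-z_t}$. Running an optimal sensor policy $\sigma$ gives the *ideal run*. It has expected return $U_b$ and does not depend on the labelings.

**Decoding.** An abstract agent can use the table as private randomness. Say that $(K,x)$ *matches* if $\lambda_{y_k}(x_k)=c_k$ for all $k\in K$. At time $t$, the agent looks for a listed, matching pattern that ends at $t$, using its own last report for $r$ and $s_r$. If there is one, it takes the first in a fixed order and passes the report $x_t$ to $\sigma$. Otherwise it passes silence.

Couple this run with the ideal run until their reports differ. For fixed labelings the agent is a mixture of abstract policies, so
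$$U_b-V_\chi\le d\,\Pr(\text{some report differs}\mid\lambda).\tag{3}$$

True patterns always match. A first difference at time $t$ therefore requires a listed, matching pattern $(K,x)$ ending at $t$ such that either $x_t\ne s_t$, or the ideal sensor is silent at $t$. In both cases the set $J=\{k\in K:x_k\ne s_k\}$ is nonempty, and $I=K\setminus J$ contains only silent times.

**Counting false patterns.** Condition on the states, actions, and firing times of the ideal run. This conditions only on table entries for true patterns, so a false pattern is listed with probability at most $\varphi(K,x)$. The labelings $\lambda_{y_1},\lambda_{y_2},\dots$ along this run are independent and uniform, because each node is determined by the preceding labelings and lies at a new depth. Hence the pattern matches, independently, with probability $B^{-|J|}$.

Summing over the states at the times in $J$ marginalizes them:
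$$\sum_{x\,:\ x_I=s_I}\varphi(I\cup J,x)=b^{|J|}\varphi(I,s_I).$$
Between consecutive firings, (2) shows that the sum of $\varphi(I,s_I)$ over sets $I$ of silent times is $1$ plus the sum of $z_t$ over those times. The conditional probability of a difference is therefore at most
$$\Big(\big(1+\tfrac bB\big)^d-1\Big)\Big(\#\{\text{firings}\}+\sum_{t\text{ silent}}z_t\Big).$$
The first factor is at most $2db/B$. The second has expectation at most $2d$, since $\mathbb E[z_t\mathbb 1_{t\text{ silent}}]=\mathbb E[z_te^{-z_t}]\le1$. Substituting into (3) gives $\mathbb E(U_b-V_\chi)^+\le4d^3b/B$.

#### A.1.2 The Second Inequality

**Silence excludes likely patterns.** The sensor agent's information state at time $t$ is $i=(r,s_r,a_r\dots a_{t-1})$, where $r\le t$ is the last firing. Given $i$, the unseen path $x=(x_{r+1},\dots,x_t)$ has law proportional to
$$\nu_i(x)=\prod_{u=r+1}^tP(x_u|x_{u-1},a_{u-1})\,e^{-z_u},\qquad x_r=s_r.$$
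If $x_J=\xi$ with $J$ nonempty, then $z_{\max J}\ge\varphi(J,\xi)$ by (2). Thus
$$\nu_i\{x:x_J=\xi\}\le b^{-|J|}\varphi(J,\xi)e^{-\varphi(J,\xi)}\le b^{-|J|},\tag{4}$$
so $\nu_i$ satisfies the hypothesis of Lemma 4.

**Decomposing the value difference.** Choose $\sigma$ by backward induction to be optimal from every information state. The pair $(i,x)$ is a Markov state. Let $A_i(x,a)\in[-d,d]$ be the change in expected return from this state if we take $a$ and then follow $\sigma$, instead of following $\sigma$ at once. Optimality gives
$$\sum_x\nu_i(x)A_i(x,a)\le0\qquad\text{for all }i\text{ and }a.\tag{5}$$

Fix the labelings and an optimal abstract policy $\pi$, defined on all words. Run $\pi$ alongside the sensor, which it ignores. Telescoping the values of $\sigma$ expresses $V_\chi-U_b$ as the sum over $t<d$ of the expected value of $A_i(x,a_t)$ at time $t$. Split each term according to the last firing time $r$. Terms with $r=t$ are nonpositive by (5). Writing the others as $d\,T_{r,t}$, we obtain
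$$V_\chi-U_b\le d\sum_{0\le r<t<d}T_{r,t}.\tag{6}$$

Fix $r<t$. Consider a word $y=a_0c_1\dots c_ta_t$ and a ground history $g$ of length $r$. Let $F(g)$ be the probability that the sensor fires at time $r$ along $g$, and put $i=(r,s(g),a_r\dots a_{t-1})$. Define
$$m(g,y)=P(g)F(g)B^{-(t-r)}\,\mathbb 1\{\text{the actions and labels of }g\text{ agree with }y\},$$
$$X(g,y)=\sum_x\nu_i(x)\frac{A_i(x,a_t)}d\prod_{u=r+1}^tB\,\mathbb 1\{\lambda_{y_u}(x_u)=c_u\}.$$
Then $T_{r,t}=\sum_\pi mX$, where $\sum_\pi$ ranges over all $g$ and over the words $y$ whose actions follow $\pi$.

Each $g$ that follows $\pi$ has $B^{t-r}$ such extensions, so $\sum_\pi m\le1$. Counting all action sequences instead gives $\sum_{g,y}m\le|\mathcal A|^d$.

**Allowing the policy to depend on the labels.** For fixed $g$ and $y$, the weight $m$ depends on labelings at depths at most $r$, while $X$ depends on deeper ones. They are therefore independent. By (5), $\mathbb EX\le0$, so $X\le Y=X-\mathbb EX$. For even $n$, convexity gives
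$$(1+T_{r,t}^+)^n\le1+\sum_\pi m(1+Y)^n\le1+\sum_{g,y}m(1+Y)^n.$$
The last sum no longer involves $\pi$. Put $\kappa=dB/b$ and $\Lambda=d\ln(2|\mathcal A|)$. Jensen's inequality, (4), and Lemma 4 yield
$$\ln\big(1+\mathbb ET^+_{r,t}\big)\le\frac\Lambda n+\frac{\kappa n}2.$$

Let $\epsilon=\sqrt{\Lambda\kappa}$, so that the claimed bound is $2d^3\epsilon$. The claim is trivial if $\epsilon>1/2$. Otherwise, take the least even $n\ge\sqrt{2\Lambda/\kappa}$. Since $\kappa\le\epsilon^2$, the right side is at most $\sqrt2\,\epsilon+\kappa\le2\epsilon\le1$. Hence $\mathbb ET_{r,t}^+\le4\epsilon$. There are at most $d^2/2$ terms in (6), which gives $\mathbb E(V_\chi-U_b)^+\le2d^3\epsilon$.

Both arguments apply unchanged when the first action of every policy is required to be $a$. □

### A.2 Proof of Theorem 3

Let $h_t$ be the realized history and $H_t$ its class. By Condition 1,
$$X_t=\ln\big(B^tP(h_t)\big)=\sum_{i=1}^t\ln\big(B\psi(\omega_i)\big)$$
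is a random walk with bounded steps and drift $\ln B-\eta$, whatever the labels and the policy.

#### A.2.1 Upper Bounds

**The gain from one split.** For a set $G$ of histories of length $t$, let $\mathbf m_G\in\mathbb R^{\mathcal S}$ record their mass by final state. Put $O(G)=\max_w\langle\mathbf m_G,v_w\rangle$, where $v_w(s)$ is the expected return from $s$ of an action sequence $w$ of length $d-t$.

Let $Ha$ be the set of one-step extensions of a class $H$ under action $a$, and let $Hac$ be those with label $c$. Define
$$\xi(H,a)=\sum_cO(Hac)-O(Ha).$$
For every $a$ we have $O(H)\ge\sum_{h\in H}P(h)R(s(h),a)+O(Ha)$. Telescoping along an optimal abstract policy $\pi$ gives
$$V_\chi-V_\top\le\sum_{H\text{ reached by }\pi}\xi(H,\pi(H)).\tag{7}$$

Put $\mathbf e_c=\mathbf m_{Hac}-\mathbf m_{Ha}/B$ and $\theta_c=P(Hac)/P(H)$. The vector $\mathbf m_{Hac}-\theta_c\mathbf m_{Ha}$ has zero sum and $\ell^1$ norm at most $2\|\mathbf e_c\|_1$. By Condition 2,
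$$O(Hac)\le\theta_cO(Ha)+D\|\mathbf e_c\|_1,\qquad\text{so}\qquad\xi(H,a)\le D\sum_c\|\mathbf e_c\|_1.$$

**Light histories.** At depth $t$, call $h\in H$ *heavy* if $P(h)>(t+1)^{-4}P(H)$, and *light* otherwise. The children of heavy histories contribute at most twice their mass to $\sum_c\|\mathbf e_c\|_1$.

The squared masses of the children of light histories sum to at most $(t+1)^{-4}P(H)^2$. Condition on the labels through depth $t$. By Hoeffding's inequality, the contribution of these children to any coordinate of $\mathbf e_c$ exceeds $x(t+1)^{-2}P(H)$ in absolute value with probability at most $2e^{-2x^2}$. There are at most $(|\mathcal A|B)^{t+1}|\mathcal S|$ such coordinates at this depth. The expected maximum of the contributions, each divided by its $P(H)$, is therefore $O((t+1)^{-3/2})$.

This is summable, and the classes reached by $\pi$ have total mass $1$ at each depth. So (7) gives
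$$\Delta_d\le O(1)+2D\sum_{t<d}\Pr(h_t\text{ is heavy}).\tag{8}$$

**Heavy histories.** Fix the labels and $\pi$, and let $x=7\ln(t+1)$. Given $h_r$, the history $h_t$ lies in one of $B^{t-r}$ classes, each with at most $(t+1)^4$ heavy members. A history with $X_t-X_r<-x$ has conditional probability less than $B^{-(t-r)}e^{-x}$. Hence
$$\Pr(h_t\text{ is heavy},\ X_t-X_r<-x)\le(t+1)^{-3}.$$
Summing over $r<t$ and reversing the steps of the walk gives
$$\Pr(h_t\text{ is heavy})\le(t+1)^{-2}+\Pr\Big(\min_{j\le t}X_j\ge-x\Big).$$
In case (a) the drift is negative, so the last probability is exponentially small in $t$. Then (8) is $O(1)$.

In case (b) the steps have mean zero, variance $v>0$, and absolute value at most some $L$. Let $\tau$ be the exit time from $[-x,\sqrt t]$. Optional stopping gives
$$\Pr(X_\tau>\sqrt t)\le\frac{x+L}{\sqrt t},\qquad v\,\mathbb E\tau=\mathbb EX_\tau^2\le(x+L)(\sqrt t+L).$$
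A walk that stays at or above $-x$ until time $t$ either exits upward or has $\tau>t$. This has probability $O((1+x)/\sqrt t)$, so (8) is $O(\sqrt d\ln d)$. The upper bound in case (c) is trivial.

#### A.2.2 Lower Bounds

In cases (b) and (c), Jensen's inequality gives $\gamma=B\sum_\omega\psi(\omega)^2>1$. If $\omega^*$ is a most likely outcome, then $B\psi(\omega^*)\ge\gamma$.

**The policy.** Take $k$ from Condition 3, an optimal $k$-step ground policy $(\sigma_0,\dots,\sigma_{k-1})$, and an optimal open-loop sequence $w^*$ for horizon $d$. Identify each action with a distinct label, and let the remaining labels name arbitrary actions. Put $\theta=1/(k+D+2)$. Call $g\in H$ *dominant* if $P(g)\ge(1-\theta)P(H)$. A class has at most one dominant member.

For an integer $m$ chosen below, the *checkpoints* are the times $t\in[m,d-k]$ in one residue class modulo $m+k$. The $k$ steps after a checkpoint form its *window*. At a checkpoint, the policy starts an *excursion* if:

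- the current class has a dominant member $g$; and
- for $1\le i<k$, every descendant $g'$ that lies $i$ steps below $g$ has label $\sigma_i(s(g'))$.

An excursion plays $\sigma_0(s(g))$ and then the actions named by the next $k-1$ labels. At all other times the policy plays the corresponding action of $w^*$. For fixed labels this is an abstract policy.

**Each excursion gains at least one.** Telescope the open-loop value functions of the tails of $w^*$. The gain over $V_\top$ is then a sum of contributions from excursions.

If $h_t=g$, the excursion acts optimally for $k$ steps. It gains at least $D+2$ during the window and loses at most $D$ in continuation value. If $h_t\ne g$, it loses at most $k+D$. Given the labels and the class, its expected contribution is at least $2(1-\theta)-\theta(k+D)=1$.

The condition on descendants involves labels that have not been examined before. It holds with conditional probability at least $q=B^{-(|\mathcal A||\Omega|)^k}$. Let
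$$\rho_t=\frac{P(H_t)-P(h_t)}{P(h_t)}.$$
Since $\rho_t\le\theta$ implies that $h_t$ is dominant,
$$\Delta_d\ge q\sum_{\text{checkpoints }t}\Pr(\rho_t\le\theta).\tag{9}$$

**The mass of the other histories.** Let $N_t=B^t(P(H_t)-P(h_t))=\rho_te^{X_t}$. Let $\mathcal F_t$ be generated by the entire noise sequence $\omega$ and the labels through depth $t$. Unless $t$ is strictly inside a window, $h_t$ and $H_t$ are $\mathcal F_t$-measurable.

For a step outside the windows, each competing extension shares the true label with probability $1/B$. Thus
$$\mathbb E[N_{t+1}|\mathcal F_t]\le N_t+e^{X_t}.$$
For a window starting at $t$, we claim that
$$\mathbb E[N_{t+k}|\mathcal F_t]\le N_t+B^ke^{X_t}.$$
Descendants of $h_t$ contribute at most $B^ke^{X_t}$. To see that descendants of the other members of $H_t$ contribute $N_t$ in expectation, consider two cases.

- *No member other than $h_t$ is dominant.* Condition on the labels below $h_t$. This fixes the executed actions and the observed labels. Each competing descendant then matches all $k$ labels with probability $B^{-k}$.
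- *Another member is dominant.* Condition on the labels below all members other than $h_t$. This fixes the rule by which labels determine actions in the window. The $B^k$ label sequences partition the competing mass. The observed sequence is uniform, because each of its labels belongs to a new descendant of $h_t$.

It follows that, whenever $t$ is not strictly inside a window,
$$\mathbb E[\rho_t|\omega]\le B^kG_t,\qquad\text{where } G_t=\sum_{r<t}e^{X_r-X_t}.\tag{10}$$

**Reaching a dominant history.** Put $\Gamma=6B/(\gamma-1)$, and choose $m$ so that $\gamma^{-m}B^k\Gamma\le\theta/2$. Let $t$ be a checkpoint and let $u=t-m$. Consider a noise sequence with $G_u\le\Gamma$ and $\omega_{u+1}=\dots=\omega_t=\omega^*$.

Let $E$ be the event that, at each of these $m$ steps, no sibling of the true history under the executed action shares its label. This event depends only on labels below $h_u$. Given $\mathcal F_u$, it has the constant probability $(1-1/B)^{m(|\Omega|-1)}$. On $E$, only descendants of the other members of $H_u$ contribute to $N_t$, so $\mathbb E[N_t|\mathcal F_u,E]=N_u$. By (10),
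$$\mathbb E[\rho_t|\omega,E]\le\gamma^{-m}B^k\Gamma\le\theta/2.$$
Markov's inequality now gives $\Pr(\rho_t\le\theta)\ge q'\Pr(G_{t-m}\le\Gamma)$ for a constant $q'>0$. Averaging (9) over the $m+k$ residue classes yields
$$\Delta_d\ge\frac{qq'}{m+k}\sum_{u=0}^{d'}\Pr(G_u\le\Gamma),\qquad d'=d-k-m.\tag{11}$$

**Counting the favorable times.** For $i\ge0$, let $\tau_i$ be the first time at which $X_t>i\ln B$. These times are almost surely finite. They are distinct because no step exceeds $\ln B$.

The conditional expectation of $e^{X_{t+1}}$ given the past of the walk is $\gamma e^{X_t}$. So for every $n$,
$$(\gamma-1)\,\mathbb E\sum_{r<\tau_i\wedge n}e^{X_r}=\mathbb Ee^{X_{\tau_i\wedge n}}-1\le B^{i+1}.$$
Letting $n\to\infty$ and using $e^{X_{\tau_i}}>B^i$ gives $\mathbb EG_{\tau_i}\le B/(\gamma-1)$. Therefore $\Pr(G_{\tau_i}>\Gamma)\le1/6$.

Finally, $\Pr(\tau_i\le d')\ge\Pr(X_{d'}>i\ln B)$. For a small constant $c>0$ and all large $d$, this is at least $1/3$ for every $i\le c\sqrt d$ in case (b), by the central limit theorem. In case (c) the same holds for every $i\le cd$, by the law of large numbers. Each such $i$ contributes at least $1/6$ to the sum in (11), which proves both lower bounds. □
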